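# On the universality of Nadaraya–Watson estimation of random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators weighted by the cell volumes of a partition are known to be uniformly consistent whenever the design points become dense in the domain. We ask whether the unweighted Nadaraya–Watson estimators share this property. The answer is governed by a geometric exponent $\alpha$ of the kernel, which is computed for spherical, product and cubic kernels in every dimension $k\ge2$. For i.i.d. errors, uniform consistency holds on all dense designs if and only if the error tails are $O(y^{-1-\alpha})$. For martingale differences with bounded $p$-th moments, it holds if and only if $p>\max\{1+\alpha,2\alpha\}$. When these conditions fail, a single nonrandom design defeats all bandwidths at once. For example, with i.i.d. errors of finite variance, the product Epanechnikov kernel is universal in every dimension, the spherical one exactly up to dimension 3, and the uniform kernel in no dimension $k\ge2$.

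## 1. Introduction

Let the observations have the form
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1}$$
where $f$ is an unknown random field on $\Theta=[0,1]^k$ with almost surely continuous paths. The observed design points $X_i\in\Theta$ may be fixed or random. They may depend on $n$, on $f$, and on each other in any way. The errors $\{\xi_i\}$ are centered and independent of the pair formed by the design and $f$. We write $M_p:=\sup_i\mathbf E|\xi_i|^p$.

Linke, Borisov and Ruzankin (2023), cited below as LBR, showed that $f$ can be estimated uniformly as soon as the design becomes dense in $\Theta$. Their *universal* estimator is
$$f^*_{n,\varepsilon}(t)=\frac{\sum_iY_iK((t-X_i)/\varepsilon)\Lambda(\Delta_i)}{\sum_iK((t-X_i)/\varepsilon)\Lambda(\Delta_i)},\tag{2}$$
where $\{\Delta_i\}$ is a partition of $\Theta$ attached to the design and $\Lambda$ is Lebesgue measure. They assume a Lipschitz kernel $K$ and martingale-difference errors with $M_p<\infty$ for some $p>k$, $p\ge2$. Univariate and local linear versions appear in Borisov et al. (2021) and Linke et al. (2022, 2024). Deleting the weights $\Lambda(\Delta_i)$ gives the Nadaraya–Watson estimator
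$$\hat f_{n,\varepsilon}(t)=\frac{\sum_iY_iK((t-X_i)/\varepsilon)}{\sum_iK((t-X_i)/\varepsilon)}.\tag{3}$$
Our goal is to find out when the weights are actually needed for universality.

The classical uniform bounds for (3) concern independent or mixing designs with a density (Einmahl and Mason, 2005; Hansen, 2008) or regular grids (e.g., Matsuoka and Torrent, 2026). Correlation assumptions on the design were removed by Linke and Borisov (2022) and Linke (2023). As LBR point out, however, denseness alone was only known to give *pointwise* consistency of (3). For local averages with sub-Gaussian errors, Bettinger et al. (2025) give a uniform bound that tends to zero when every window contains many more than $\log n$ points. This does not follow from denseness either. To our knowledge, neither uniform consistency of (3) under denseness alone nor a counterexample has been established for $k\ge2$.

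In this paper we show that both outcomes occur, and we locate the boundary between them exactly. The difficulty is that the edge of a window can pick out one of a great many large clusters of design points. Whether this does harm depends on the shape of the window, the decay of the kernel at its edge, and the tails of the errors. On the positive side of the boundary, our bounds involve the design only through its covering radius and contain neither $n$ nor $\log n$. On the negative side, no choice of the bandwidth helps.

Our key condition $(E_\alpha)$ is a uniform-norm relative of the covering lemma of Devroye and Wagner (1980), and of the total sensitivity of Langberg and Schulman (2010). We verify it with nearest-point maps, a device familiar from convex approximation (Dudley, 1974). The martingale counterexample adapts the classical Haar-martingale examples for the space $\ell_\infty^N$. The symmetrization and chaining tools are standard.

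Section 2 contains the results for general kernels. Section 3 gives the exact thresholds for the usual kernels, and Section 4 compares the estimators (2) and (3). Section 5 is a summary, and the proofs are collected in Section 6.

## 2. Main assumptions and results

We write $\|\cdot\|$ for the sup-norm and $|\cdot|$ for the Euclidean norm in $\mathbb R^k$. The symbol $\mathbf E_{\mathcal F}$ denotes conditional expectation given the design and $f$. Probability spaces are assumed complete. The letter $C$ denotes constants depending only on $k$, $K$, $\alpha$ and $p$. The only condition on the design is the following.

**(D)** *The covering radius $\delta_n:=\sup_{t\in\Theta}\min_{i\le n}\|t-X_i\|$ tends to zero in probability.*

Taking Voronoi cells shows that this is equivalent to Condition (D) of LBR. The normalization of the kernel is irrelevant in (3), and we assume:

**(K)** *The function $K:\mathbb R^k\to[0,1]$ is Borel and vanishes for $\|u\|>1$. For some $\kappa\in(0,1]$, we have $K(u)\ge\kappa$ whenever $\|u\|\le\kappa$.*

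We call $K$ a *VC kernel* if its translates form a VC-subgraph class. This is the case for every monotone function of a semialgebraic function. The next condition depends on a parameter $\alpha\ge0$.

**$(E_\alpha)$** *There is a constant $A$ such that, for every finite nonempty $T\subset[0,1]^k$ and every finite family of points $x_i\in\mathbb R^k$, repetitions allowed,*
$$\sum_i\max_{t\in T}K(t-x_i)^{1+\alpha}\le A\max_{t\in T}\sum_iK(t-x_i).\tag{4}$$

Informally, few observations can be influential in a family of windows whose total weights are bounded. By approximation, (4) extends, with suprema, to every subset $T$ of any unit cube.

A bandwidth $\varepsilon$ is called *admissible* if the denominator in (3) is positive on all of $\Theta$. For such $\varepsilon$, put
$$\zeta_n(\varepsilon):=\sup_{t\in\Theta}\frac{\big|\sum_iK((t-X_i)/\varepsilon)\xi_i\big|}{\sum_iK((t-X_i)/\varepsilon)},\qquad \omega_f(\varepsilon):=\sup_{\|x-y\|\le\varepsilon}|f(x)-f(y)|.$$
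Since (3) is a convex combination of observations made within distance $\varepsilon$ of $t$,
$$\Big|\sup_{t\in\Theta}|\hat f_{n,\varepsilon}(t)-f(t)|-\zeta_n(\varepsilon)\Big|\le\omega_f(\varepsilon).\tag{5}$$
For $p>1$, put $s:=\min\{p-1,p/2\}$. Note that $s>\alpha$ if and only if $p>\max\{1+\alpha,2\alpha\}$.

**Theorem 1.** *Let (K) and $(E_\alpha)$ hold with $\alpha>0$, and let $\varepsilon\in(0,1]$. On the event $\{\delta_n\le\kappa^2\varepsilon/6\}$, the bandwidth $\varepsilon$ is admissible and the following assertions hold almost surely.*

*(a) If $K$ is Hölder continuous, the errors are martingale differences, and $p>\max\{1+\alpha,2\alpha\}$, then*
$$\mathbf E_{\mathcal F}\,\zeta_n^p(\varepsilon)\le C\,M_p\,\varepsilon^{-k}(\delta_n/\varepsilon)^{ks}.\tag{6}$$

*(b) If $K$ is a VC kernel and the errors are independent, then (6) holds for all $p\ge1+\alpha$.*

*(c) If $K$ is a VC kernel, the errors are independent, and $\mathbf P(|\xi_i|>y)\le(H/y)^{1+\alpha}$ for all $i$ and all $y>0$, then*
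$$\mathbf E_{\mathcal F}\min\{1,\zeta_n(\varepsilon)/H\}\le C\,\varepsilon^{-k}(\delta_n/\varepsilon)^{k\alpha/(2+2\alpha)}.$$

We say that the Nadaraya–Watson estimators are *universal* for given errors if the following holds. For every design satisfying (D), there is a nonrandom sequence $\varepsilon_n\to0$, depending only on the laws of the $\delta_n$, such that for every $f$
$$\sup_{t\in\Theta}|\hat f_{n,\varepsilon_n}(t)-f(t)|\stackrel p\to0.$$

**Corollary 1.** *In each of the three cases of Theorem 1, if $M_p$ (respectively, $H$) is bounded in $n$, then the Nadaraya–Watson estimators are universal.*

Indeed, choose nonrandom $\bar\delta_n\in(0,1]$ with $\bar\delta_n\to0$ and $\mathbf P(\delta_n>\bar\delta_n)\to0$, and take $\varepsilon_n=1/\log(e/\bar\delta_n)$.

The geometric condition in assertion (b) is also necessary.

**Theorem 2.** *Let (K) hold, let $p>1$, and suppose that $(E_{p-1})$ fails. Fix any $\varepsilon\in(0,1/3]$, $\delta>0$ and $y>0$. Then there exist a nonrandom design with $\delta_n\le\delta$, for which $\varepsilon$ is admissible, and independent symmetric errors with $M_p\le1$, such that $\mathbf P(\zeta_n(\varepsilon)\ge y)\ge1/4$.*

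**Remark 1.** For a VC kernel and independent errors with $M_p\le1$, there are therefore only two possibilities. Either $(E_{p-1})$ holds, and (6) is valid for all designs. Or it fails, and the error can be arbitrarily large however dense the design is.

## 3. Application to spherical, product and cubic kernels

Let $k\ge2$ and $\varphi(r)=(1-r^\gamma)_+^\beta$, where $\gamma$ is a positive integer and $\beta>0$. The triangular and Epanechnikov profiles have $\beta=1$, the biweight has $\beta=2$, and the tricube has $\beta=3$. We consider three kernels and associate an exponent with each:
$$\begin{aligned}
&\text{spherical:}&&K(u)=\varphi(|u|),&&\alpha=\frac{k-1}{2\beta};\\
&\text{product:}&&K(u)=\prod_{j=1}^k\varphi(|u_j|),&&\alpha=\frac{k-1}{k\beta};\\
&\text{cubic:}&&K(u)=\varphi(\|u\|),&&\alpha=\frac{k-1}{\beta}.
\end{aligned}\tag{7}$$
All of them are Hölder continuous VC kernels satisfying (K). By $\beta=0$ we mean that $\varphi$ is the indicator of $[0,1]$, which gives the uniform kernels on the ball and on the cube.

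**Theorem 3.** *For $\beta>0$, each kernel in (7) satisfies $(E_\alpha)$ with the indicated $\alpha$. Moreover, every kernel that satisfies (K) and is Hölder continuous of order $h$ satisfies $(E_{k/h})$.*

In particular, for i.i.d. Gaussian errors every Hölder continuous kernel satisfying (K) is universal in every dimension.

We say that the estimators *diverge* for a given sequence of errors if there exist a nonrandom sequence $X_1,X_2,\dots$ dense in $\Theta$ and integers $n_1<n_2<\cdots$ such that
$$\inf_\varepsilon\zeta_{n_l}(\varepsilon)\stackrel p\to\infty\qquad\text{as }l\to\infty.$$
Here and below, the infimum is over all admissible $\varepsilon\le1/2$. By (5), the uniform error is then unbounded for every $f$, even if the bandwidth is chosen with full knowledge of the data and of $f$.

**Theorem 4.** *Let $k\ge2$, and let $K$ and $\alpha$ be as in (7).*

*(a) Let $\beta>0$, and let the errors be i.i.d. If*
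$$\mathbf P(|\xi_1|>y)=O(y^{-1-\alpha})\qquad\text{as }y\to\infty,\tag{8}$$
*then the Nadaraya–Watson estimators are universal. If (8) fails, they diverge.*

*(b) Let $\beta>0$. If $p>\max\{1+\alpha,2\alpha\}$, the estimators are universal for all martingale-difference errors with $M_p<\infty$. If $1<p\le\max\{1+\alpha,2\alpha\}$, they diverge for some martingale-difference sequence with $M_p\le1$.*

*(c) Let $\beta=0$, and let the errors be i.i.d. and not almost surely zero. Then there exist $y_0>0$, a nonrandom dense sequence $\{X_i\}$ and integers $n_l\uparrow\infty$ such that $\mathbf P(\inf_\varepsilon\zeta_{n_l}(\varepsilon)\ge y_0)\to1$.*

**Example 1.** Suppose that only the variances of the errors are known to be bounded.

- A product kernel with $\beta\ge1$ has $\alpha<1$. It is universal in every dimension, for i.i.d. and martingale-difference errors alike.
- A spherical kernel is universal for all i.i.d. errors if and only if $k\le2\beta+1$. This means $k\le3$ for the Epanechnikov kernel and $k\le7$ for the tricube kernel.
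- For martingale differences, the latter condition becomes $k<2\beta+1$. Thus the spherical Epanechnikov kernel in $\mathbb R^3$ separates the two classes of errors.
- The uniform kernels fail already in the plane, even for errors taking the values $\pm1$.

## 4. Comparison with the weighted estimators

Let the partition in (2) be determined by the design, and put $\delta_n^*:=\max_i\operatorname{diam}(\Delta_i\cup\{X_i\})$, with diameters taken in the sup-norm. Define $\zeta_n^*(\varepsilon)$ in the same way as $\zeta_n(\varepsilon)$, with the weights $\Lambda(\Delta_i)$ inserted in both sums. Our method also removes the restrictions $p>k$ and $p\ge2$ imposed in LBR.

**Theorem 5.** *Let $K$ be Hölder continuous and satisfy (K), let the errors be martingale differences, and let $\varepsilon\in(0,1]$. Then for every $p>1$, on the event $\{\delta_n^*\le\kappa\varepsilon/2\}$,*
$$\mathbf E_{\mathcal F}\,\zeta_n^*(\varepsilon)^p\le C\,M_p\,\varepsilon^{-k}(\delta_n^*/\varepsilon)^{ks}.$$

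So the weights make the estimator behave as if $\alpha$ were zero.

**Remark 2.** Let $p>k$ and $p\ge2$, as in LBR, and let $K$ be a spherical or product kernel with $\beta\ge1$. This includes the kernel used in their simulations. Then $s=p/2>\alpha$, and (6) gives
$$\mathbf P(\zeta_n(\varepsilon)>y)\le CM_p\,y^{-p}\varepsilon^{-k(p/2+1)}\,\mathbf E\delta_n^{kp/2}+\mathbf P(\delta_n>\kappa^2\varepsilon/6).$$
Up to constants, this is the bound of Theorem 1 in LBR. For these kernels it holds without any weights.

**Remark 3.** The weights cannot be dropped in the full generality of LBR. Take $k\ge3$, the Lipschitz kernel $K(u)=(1-\|u\|)_+$, and $k<p\le2k-2$. Here $\alpha=k-1$. Theorem 4(b) provides a design and errors satisfying all assumptions of LBR for which (3) diverges, while (2) is uniformly consistent.

## 5. Conclusion

Denseness of the design suffices for uniform consistency of the Nadaraya–Watson estimators exactly when the errors have enough moments for the kernel in use. For VC kernels and independent errors, the criterion is Condition $(E_{p-1})$. For spherical, product and cubic kernels the thresholds are explicit, including the borderline cases, and they differ between independent and martingale-difference errors.

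The negative results concern a bandwidth common to all points of $\Theta$. The exact martingale threshold has been obtained only for the kernels (7), and we do not claim that the rates in Theorem 1 are optimal.

## 6. Proofs

Below, $\|\cdot\|_p$ is the $L_p$-norm of a random variable, and $\{e_i\}$ are independent fair signs, independent of everything else. We use three known facts.

**(F1)** Let $\mathcal G$ be a VC-subgraph class with envelope $F$, let $p\ge1$, and let $Q$ be a probability measure. For $0<u\le1$, the class contains a $u\|F\|_{L_p(Q)}$-net in $L_p(Q)$ with at most $(C/u)^C$ elements. Here $C$ depends only on $p$ and the VC index (van der Vaart and Wellner, 1996, Theorem 2.6.7).

**(F2)** Suppose that $\mathcal V\subset\mathbb R^n$ lies in the Euclidean ball of radius $r$ about zero and has $ur$-nets with at most $(C/u)^C$ elements for $0<u\le1$. Then $\|\sup_{v\in\mathcal V}|\sum_ie_iv_i|\|_p\le C'r$, where $C'$ depends only on $C$ and $p$. This is the entropy bound for sub-Gaussian processes (ibid., Section 2.2).

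**(F3)** For $1<p<\infty$, changing the signs of a martingale-difference sequence in $\ell_\infty^N$ changes the $L_p$-norm of its sum by a factor of at most $C_p\log(2N)$ (Hytönen et al., 2016, Section 4.2).

Average (F3) over the signs and apply Hoeffding's inequality conditionally on $\{\xi_i\}$. For martingale differences $\xi_i$ and nonrandom $b_{ji}$, this gives
$$\Big\|\max_{j\le N}\Big|\sum_ib_{ji}\xi_i\Big|\Big\|_p\le C(\log2N)^{3/2}\Big\|\max_{j\le N}\Big(\sum_ib_{ji}^2\xi_i^2\Big)^{1/2}\Big\|_p.\tag{9}$$

### 6.1. Upper bounds

In the next two lemmas, $g_1,\dots,g_n:T\to[0,1]$ are nonrandom functions such that $\sum_ig_i(t)\le D$ for all $t\in T$. We put $F_i:=\sup_Tg_i$.

**Lemma 1.** *Let $g_i(t)=K(t-x_i)$ for a VC kernel $K$, and let $p>1$. Let $\eta_i$ be independent and centered, with $\mathbf E|\eta_i|\le\mu$ and $\rho^p:=\sum_iF_i^p\,\mathbf E|\eta_i|^p<\infty$. Then*
$$\Big\|\sup_T\Big|\sum_ig_i\eta_i\Big|\Big\|_p\le C\big(\rho+(\mu D)^\theta\rho^{1-\theta}\big),\qquad\theta:=\max\Big\{0,\frac{p-2}{2p-2}\Big\}.$$

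*Proof.* Put
$$Z:=\Big\|\sup_T\Big|\sum_ie_ig_i\eta_i\Big|\Big\|_p,\qquad R:=\Big(\sum_iF_i^p|\eta_i|^p\Big)^{1/p},\qquad W:=\sup_T\sum_ig_i|\eta_i|.$$
By symmetrization, the norm to be estimated is at most $2Z$. Symmetrization applied to the variables $|\eta_i|$ gives $\|W\|_p\le\mu D+2Z$.

Fix $\{\eta_i\}$, and let $\mathcal V=\{(g_i(t)\eta_i)_{i\le n}:t\in T\}$. This set lies in the $\ell_1$-ball of radius $W$ and in the $\ell_p$-ball of radius $R$. Apply (F1) to the probability measure with masses proportional to $|\eta_i|^p$ at the points $x_i$. It shows that $\mathcal V$ contains $uR$-nets in $\ell_p$ with at most $(C/u)^C$ elements.

For every $p>1$ we have $\|v\|_{\ell_2}\le\|v\|_{\ell_1}^\theta\|v\|_{\ell_p}^{1-\theta}$. Hence (F2) applies with $r=(2W)^\theta R^{1-\theta}$. Integrating over $\{\eta_i\}$ and using Hölder's inequality, we get
$$Z\le C\|W\|_p^\theta\|R\|_p^{1-\theta}\le C(\mu D+2Z)^\theta\rho^{1-\theta}.$$
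Since $Z<\infty$ and $\theta<1$, the lemma follows by considering the cases $Z\le\mu D$ and $Z>\mu D$. $\square$

**Lemma 2.** *Let $T$ lie in a unit cube. Assume that $|g_i(t)-g_i(t')|\le L\|t-t'\|^h$ and $\sum_iF_i^{1+\alpha}\le AD$, where $0\le\alpha<s$. Then, for martingale differences $\xi_i$,*
$$\mathbf E\sup_T\Big|\sum_ig_i\xi_i\Big|^p\le CM_pD^{p-s},$$
*where $C$ depends only on $k,p,\alpha,A,L,h$.*

*Proof.* Put $\tau:=(s-\alpha)/p\in(0,1/2]$ and
$$V:=\sup_T\Big(\sum_ig_i^{2-2\tau}\xi_i^2\Big)^{1/2}.$$
If $p\le2$, then $p(1-\tau)=1+\alpha$, so $V^p\le\sum_iF_i^{1+\alpha}|\xi_i|^p$. If $p>2$, then $g_i^{2-2\tau}=g_i^{1-2/p}g_i^{2(1+\alpha)/p}$, and Hölder's inequality gives $V^p\le D^{p/2-1}\sum_iF_i^{1+\alpha}|\xi_i|^p$. In both cases,
$$\mathbf EV^p\le AM_pD^{p-s}.\tag{10}$$

Take the nested dyadic partitions of the unit cube. Choose a point of $T$ in each cell that meets $T$, and let $\pi_lt$ be the point chosen in the cell of level $l$ containing $t$. For $l\ge1$, there are at most $2^{lk}$ pairs $(\pi_lt,\pi_{l-1}t)$. The increments $b_i=g_i(\pi_lt)-g_i(\pi_{l-1}t)$ satisfy
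$$b_i^2\le\big(L2^{-(l-1)h}\big)^{2\tau}\big(g_i(\pi_lt)^{2-2\tau}+g_i(\pi_{l-1}t)^{2-2\tau}\big).$$
By (9), the $L_p$-norm of $\max_t|\sum_ib_i\xi_i|$ is at most $Cl^{3/2}2^{-lh\tau}\|V\|_p$. The single term of level $0$ has norm at most $C\|V\|_p$, again by (9). Since $g_i(\pi_lt)\to g_i(t)$, it remains to sum over $l$ and use (10). $\square$

*Proof of Theorem 1.* We condition on $\mathcal F$, so that the design is fixed. Write $g_i(t)=K((t-X_i)/\varepsilon)$.

The set $\{x\in\Theta:\|x-t\|\le\kappa\varepsilon\}$ contains a cube of side $\kappa\varepsilon$. It therefore contains at least $(\kappa\varepsilon/(6\delta_n))^k$ nonoverlapping cubes of side $3\delta_n$. Each of them has a design point in its interior. Thus
$$\sum_ig_i(t)\ge D_0:=\kappa\Big(\frac{\kappa\varepsilon}{6\delta_n}\Big)^k\ge1\qquad\text{for all }t\in\Theta.$$
Cover $\Theta$ by at most $(2/\varepsilon)^k$ cubes $Q$ of side $\varepsilon$. For $j\ge1$, put $D_j:=2^jD_0$ and
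$$T_{Q,j}:=\Big\{t\in Q\cap\Theta:\ D_j/2\le\sum_ig_i(t)<D_j\Big\},\qquad S_{Q,j}:=\sup_{T_{Q,j}}\Big|\sum_ig_i\xi_i\Big|.$$
Discarding the empty sets $T_{Q,j}$, we have
$$\zeta_n(\varepsilon)\le2\max_{Q,j}S_{Q,j}/D_j.\tag{11}$$

Fix $(Q,j)$ and drop the subscripts. After rescaling by $1/\varepsilon$, the set $T$ lies in a unit cube, so $(E_\alpha)$ gives
$$\sum_iF_i^{1+\alpha}\le AD.\tag{12}$$

In case (a), Lemma 2 gives $\mathbf ES^p\le CM_pD^{p-s}$. In case (b), we may assume that $M_p=1$ and apply Lemma 1 with $\mu=1$ and $\rho^p\le AD$. We get the same bound, because $D\ge1$ and $\theta+(1-\theta)/p=\max\{1/p,1/2\}$. By (11),
$$\mathbf E\zeta_n^p(\varepsilon)\le CM_p\,\varepsilon^{-k}\sum_jD_j^{-s},$$
which proves (6).

In case (c), we may assume that $H=1$ and that all $F_i$ are positive. Put
$$y_i:=D/F_i,\qquad \xi_i':=\xi_i\mathbf 1\{|\xi_i|\le y_i\},\qquad p:=2+\alpha.$$
The tail assumption gives $\mathbf E|\xi_i|\le C$, $|\mathbf E\xi_i'|\le Cy_i^{-\alpha}$ and $\mathbf E|\xi_i'|^p\le Cy_i$. Together with (12), it yields
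$$\sum_i\mathbf P(\xi_i\ne\xi_i')\le AD^{-\alpha},\qquad\sum_iF_i|\mathbf E\xi_i'|\le CD^{1-\alpha},\qquad\sum_iF_i^p\,\mathbf E|\xi_i'|^p\le CD^2.$$
Apply Lemma 1 to $\eta_i=\xi_i'-\mathbf E\xi_i'$. Here $\rho/D\le CD^{-\alpha/p}$ and $(1-\theta)/p=1/(2+2\alpha)$. Consequently,
$$\mathbf E\min\{1,S/D\}\le CD^{-\alpha/(2+2\alpha)}.$$
Summing over $(Q,j)$ and using (11) completes the proof. $\square$

*Proof of Theorem 5.* Put $g_i(t)=K((t-X_i)/\varepsilon)\Lambda(\Delta_i)/(\delta_n^*)^k\in[0,1]$, and let $Q$ be a cube of side $\varepsilon$. The cells $\Delta_i$ for which $g_i$ does not vanish on $Q$ lie in a common cube of side $5\varepsilon$. Hence
$$\sum_i\sup_Qg_i\le D:=(5\varepsilon/\delta_n^*)^k.$$
If $\Delta_i$ meets the set $\{x\in\Theta:\|x-t\|\le\kappa\varepsilon/2\}$, then $\|X_i-t\|\le\kappa\varepsilon$. Therefore $\sum_ig_i(t)\ge\kappa(\kappa/10)^kD$ on $\Theta$. Apply Lemma 2 with $\alpha=0$ to each of the rescaled cubes $Q$ covering $\Theta$, and add the results. $\square$

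### 6.2. The geometric condition

*Proof of Theorem 2.* Let $A\ge2$ be arbitrary, and take $T$ and $\{x_i\}$ violating (4) with $1+\alpha=p$. Put
$$F_i:=\max_TK(t-x_i)=K(t_i-x_i),\quad t_i\in T,\qquad D:=\max_T\sum_iK(t-x_i).$$
Delete the points with $F_i=0$, so that all $x_i$ lie in $[-1,2]^k$. By repeating all points equally often, we may assume that $D\ge1$.

Keep each index independently with probability $1/D$. Call a kept index $i$ *good* if the sum of $K(t_i-x_j)$ over the kept indices $j$ is at most 3. By Markov's inequality, a kept index is good with conditional probability at least $1/2$. So the sum of $F_i^p$ over the good indices has expectation at least $A/2$. Fix an outcome in which this sum is at least $A/2$, and put $w:=(A/2)^{1/p}\ge1$.

Map the kept points and the $t_i$ into $\Theta$ by $x\mapsto\varepsilon(x+(1,\dots,1))$. Add a $\min\{\delta,\kappa^2\varepsilon/6\}$-net of $\Theta$, whose size $n'$ does not depend on $A$. For a good index $i$, let $\xi_i=\pm w/F_i$ with probability $(F_i/w)^p/2$ each, and $\xi_i=0$ otherwise, independently. All other errors are zero. Then $M_p\le1$.

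With probability at least $1-1/e$, some error is nonzero. Condition on the set of nonzero errors, and pick an index $i$ from it. Changing the sign of $\xi_i$ changes the numerator of $\zeta_n(\varepsilon)$ at the image of $t_i$ by $2w$, before the absolute value is taken. So this numerator is at least $w$ in absolute value with conditional probability at least $1/2$. The denominator at that point is at most $3+n'$. Thus
$$\mathbf P\big(\zeta_n(\varepsilon)\ge w/(3+n')\big)\ge(1-1/e)/2>1/4,$$
and $w$ can be taken arbitrarily large. $\square$

*Proof of Theorem 3.* Let $T\subset[0,1]^k$ be finite, and put $F(x):=\max_TK(t-x)$. It suffices to find a measure $\nu$ on $T$ such that
$$\nu(T)\le C,\qquad F(x)^{1+\alpha}\le C\int K(t-x)\,\nu(dt)\quad\text{for all }x.\tag{13}$$
Indeed, summing (13) over $x=x_i$ gives (4).

In each case, $\nu$ will be built from images of Lebesgue measure on $[-2,3]^k$ under maps into $T$ that do not depend on $x$. Ties in the definitions of these maps are resolved by a fixed ordering of $T$. Since $(1-r)_+\le(1-r^\gamma)_+\le\gamma(1-r)_+$, we may take $\gamma=1$ in (7). Fix $x$ with $F(x)>0$, and choose $t^0\in T$ with $K(t^0-x)=F(x)$.

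*Spherical and cubic kernels.* Let $N(\cdot)$ be the norm defining $K$. Let $\pi(y)$ be a point of $T$ nearest to $y$ in this norm, and let $\nu$ be the image measure under $\pi$. Write $N(t^0-x)=1-d$, so that $F(x)=d^\beta$, and put
$$G:=\{y:\ N(x-y)+N(y-t^0)\le1-d/2\}\subset[-2,3]^k.$$
For $y\in G$,
$$N(x-\pi(y))\le N(x-y)+N(y-t^0)\le1-d/2.$$
The integral in (13) is therefore at least $(d/2)^\beta\Lambda(G)$.

For the Euclidean norm, $G$ is an ellipsoid with one semi-axis at least $1/4$ and the others at least $\sqrt d/4$. So $\Lambda(G)\ge d^{(k-1)/2}/C$. For the sup-norm, $G$ contains the $d/4$-neighborhood of the segment $[x,t^0]$. So $\Lambda(G)\ge(d/2)^{k-1}/2$. This proves (13) in both cases.

*Product kernels.* By splitting $T$ into $2^k$ parts and adding the resulting measures, we may assume that $T$ has sup-norm diameter at most $1/2$. For $\sigma\in\{-1,1\}^k$, let $\pi_\sigma(y)$ minimize $\max_j\sigma_j(t_j-y_j)$ over $t\in T$. Let $\nu$ be the sum of the $2^k$ image measures.

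Choose $\sigma$ so that $\sigma_j(t_j^0-x_j)=1-d_j$ with $d_j\in(0,1]$. Then $F(x)=\prod_jd_j^\beta$. Let $G\subset[-2,3]^k$ consist of the points $y$ with coordinates
$$y_j=t_j^0+\sigma_j(w_j+\lambda),\qquad0\le w_j\le d_j/2,\quad0\le\lambda\le1.$$
For such $y$, we have $\max_j\sigma_j(t_j^0-y_j)\le-\lambda$. Hence $t=\pi_\sigma(y)$ satisfies $\sigma_j(t_j-t_j^0)\le w_j\le d_j/2$ for every $j$. Also $\sigma_j(t_j-t_j^0)\ge-1/2$. It follows that $|t_j-x_j|\le1-d_j/2$, and so $K(t-x)\ge2^{-k\beta}F(x)$.

The set $G$ is the sum of a box and a diagonal segment. Therefore
$$\Lambda(G)\ge\max_j\prod_{i\ne j}\frac{d_i}2\ge\Big(\prod_i\frac{d_i}2\Big)^{(k-1)/k}=2^{1-k}F(x)^{(k-1)/(k\beta)},$$
which proves (13).

*Hölder kernels.* Suppose that $|K(u)-K(v)|\le L\|u-v\|^h$ with $L\ge1$. Let $\pi$ be the nearest-point map for the sup-norm, and put $r:=(F(x)/(2L))^{1/h}$. If $\|y-t^0\|\le r/2$, then $\|\pi(y)-t^0\|\le r$, so $K(\pi(y)-x)\ge F(x)/2$. These points $y$ fill a cube of volume $r^k$. This proves (13) with $\alpha=k/h$. $\square$

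### 6.3. Lower bounds

Put $b=2\beta$, $k\beta$, $\beta$ for the spherical, product and cubic kernels, respectively. For $\beta>0$ we then have $\alpha b=k-1$. Write $\mathbf 1=(1,\dots,1)\in\mathbb R^k$.

For $z\in[0,1]^{k-1}$, $r\in(0,1/4]$ and $\varepsilon\in(0,1/2]$, we define a design point $x(z,r)\in\Theta$ and a window center $t_\varepsilon(z)\in\Theta$. For the spherical kernel, put
$$x(z,r):=(z,r^2),\qquad t_\varepsilon(z):=(z,\varepsilon).$$
For the other two kernels, put
$$x(z,r):=\iota(z)+\frac r{2k^2}\mathbf 1,\qquad t_\varepsilon(z):=\iota(z)+\varepsilon\mathbf 1,\qquad\iota(z):=\frac1{2k}\Big(z,\ k-1-\sum_jz_j\Big).$$
The design points do not depend on $\varepsilon$, and they satisfy $\|x(z,r)-\mathbf 1\|>1/4$.

**Lemma 3.** *Let $\beta\ge0$ and $a\in(0,1/4]$. There is $c\in(0,1)$ such that, for all $\varepsilon\in[a,1/2]$, $r\in(0,a]$ and $z,z'\in[0,1]^{k-1}$,*
$$c\,r^b\,\mathbf 1\{\|z-z'\|\le cr\}\ \le\ K\Big(\frac{t_\varepsilon(z')-x(z,r)}\varepsilon\Big)\ \le\ c^{-1}r^b\,\mathbf 1\{\|z-z'\|<r\}.$$

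*Proof.* Denote the argument of $K$ by $u$. For the spherical kernel,
$$1-|u|^2=\frac{2\varepsilon r^2-r^4-|z-z'|^2}{\varepsilon^2}.$$
This quantity is negative if $\|z-z'\|\ge r$, and it never exceeds $2r^2/a$. It is at least $r^2$ if $|z-z'|^2\le ar^2/2$. The claim follows.

For the other kernels, put $r_*:=r/(2k^2)$ and $w:=\iota(z)-\iota(z')$. Then
$$1-u_j=\frac{r_*+w_j}\varepsilon,\qquad\sum_jw_j=0,\qquad\frac{\|z-z'\|}{2k}\le\|w\|\le\frac{\|z-z'\|}2.$$
If $\|z-z'\|\ge r$, then $\min_jw_j\le-\|w\|/(k-1)<-r_*$, so $K(u)=0$. If $\|z-z'\|<r$, then $1-|u_j|\le r/a$ for all $j$. If $\|z-z'\|\le r_*$, then $r_*\le1-u_j\le1$ for all $j$. These three facts give the claim. $\square$

*Proof of Theorem 4.* The universality assertions follow from Theorem 3 and Corollary 1. For the negative assertions, we build the design in stages.

Fix a sequence of points in $[0,1)^k$ that is dense in $\Theta$. At stage $l$, first append its $l$-th term to the design. Call the $n'$ points now present *old*, and let $U$ be the largest absolute value of their errors. Choose $a\in(0,1/4]$ smaller than the sup-norm distance from $\mathbf 1$ to every old point, and take $c$ from Lemma 3.

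We then append a finite block of points of the form $x(z,r)$ with $r\le a$, and let $n_l$ be the resulting sample size. For $\varepsilon<a$ the window centered at $\mathbf 1$ is empty, so only bandwidths $\varepsilon\in[a,1/2]$ have to be considered. In (a) and (b), it suffices to choose the block so that
$$\mathbf P\big(\inf_\varepsilon\zeta_{n_l}(\varepsilon)\ge l\big)\ge1-1/l.\tag{14}$$

*Assertion (a).* Choose $\lambda\ge2\mathbf E|\xi_1|$ with $\mathbf P(\lambda/2-U<l)\le1/(2l)$. For a large integer $m$, define $r\le a$ by $cr^bm=n'$. Take $J=\lfloor1/r\rfloor^{k-1}$ points $z$ at mutual distances at least $r$, and place a cluster of $m$ design points at each $x(z,r)$. Note that $J\ge c_1m^\alpha$, where $c_1>0$ does not depend on $m$.

By Lemma 3, the window centered at $t_\varepsilon(z)$ gives positive weight to no new cluster except its own. That cluster has total weight at least $n'$, while the old points have total weight at most $n'$. Hence, simultaneously for all $\varepsilon$,
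$$\zeta_{n_l}(\varepsilon)\ge\tfrac12\max_z|\bar\xi_z|-U,$$
where $\bar\xi_z$ is the mean error in the cluster at $x(z,r)$.

Within a cluster, the $m$ events $\{|\xi_i|>2\lambda m,\ \sum_{j\ne i}|\xi_j|\le\lambda m\}$ are disjoint, and each implies $|\bar\xi_z|>\lambda$. By Markov's inequality, each has probability at least $\mathbf P(|\xi_1|>2\lambda m)/2$. Since the clusters are independent,
$$\mathbf P\big(\max_z|\bar\xi_z|\le\lambda\big)\le\exp\big\{-\tfrac12c_1m^{1+\alpha}\,\mathbf P(|\xi_1|>2\lambda m)\big\}.$$
If (8) fails, then $m^{1+\alpha}\mathbf P(|\xi_1|>2\lambda m)$ is unbounded over the integers $m$, by monotonicity of the tail. A suitable $m$ therefore gives (14).

*Assertion (c).* Fix $y_0>0$ with $\mathbf P(\xi_1\ge4y_0)>0$. Choose $m\ge n'$ with $\mathbf P(n'U>my_0)\le1/(2l)$. Use the same clusters, but now keep $m$ fixed and let $r$ be small. For small enough $r$, with probability at least $1-1/(2l)$, some cluster has all its errors at least $4y_0$. All kernel weights equal 0 or 1. So, with probability at least $1-1/l$, for all $\varepsilon$,
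$$\zeta_{n_l}(\varepsilon)\ge\frac{4y_0m-n'U}{m+n'}\ge y_0.$$

*Assertion (b).* It suffices to treat $p=\max\{1+\alpha,2\alpha\}$. With $q:=\min\{p,2\}$, we have $\alpha/p+1/q=1$, that is,
$$b=\frac{k-1}p+\frac bq.\tag{15}$$
The errors at the points of the fixed dense sequence are set to zero. The errors in different blocks will be independent. We construct a block in three steps.

*Step 1: the design.* Fix an even integer $B\ge4/c$. At level $j$, divide $[0,1)^{k-1}$ into $J_j=B^{j(k-1)}$ half-open cubes of side $B^{-j}$. Each such cube $v$ has $B^{k-1}$ children at level $j+1$. Split $v$ along the first coordinate into halves $v^-$ and $v^+$, each a union of children. Let $z_v$ be the center of $v^+$, and let $v^*\subset v^+$ be the child containing $z_v$. With $r_j:=B^{-j}/4$,
$$\|z-z_v\|<r_j\ \Rightarrow\ z\in v^+,\qquad\qquad z\in v^*\ \Rightarrow\ \|z-z_v\|\le cr_j.\tag{16}$$

We use the levels $j=N+1,\dots,2N$, where $N$ is so large that $r_j\le a$ and $r_j^{-b}\ge N$ for all of them. For every cube $v$ of level $j$, place a cluster of
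$$m_j:=\lceil r_j^{-b}/N\rceil\le2r_j^{-b}/N$$
design points at $x(z_v,r_j)$. List the new points level by level.

*Step 2: the errors.* Take independent symmetric variables $\eta_{j,i}$, $i\le m_j$, as follows. If $p\ge2$, they are fair signs. If $p<2$, they equal $\pm m_j^{1/p}$ with probability $1/(2m_j)$ each, and zero otherwise. In both cases $\mathbf E|\eta_{j,i}|^p=1$, and the sum $\Sigma_j:=\sum_i\eta_{j,i}$ satisfies
$$\mathbf P\big(|\Sigma_j|\ge m_j^{1/q}/2\big)\ge1/6.\tag{17}$$
For $p\ge2$, this is the Paley–Zygmund inequality applied to $\Sigma_j^2$. For $p<2$, exactly one summand is nonzero with probability at least $1/e$.

Let $\sigma_j$ be the sign of $\Sigma_j$, chosen by an independent fair coin if $\Sigma_j=0$. Then $\sigma_j$ is a fair sign independent of $|\Sigma_j|$.

We now define a random chain of cubes. Choose $v_{N+1}$ uniformly among the cubes of level $N+1$. Given $v_j$, choose $v_{j+1}$ uniformly among the children lying in $v_j^{\sigma_j}$. All these choices use fresh randomness. The error at the $i$-th point of the cluster of a cube $v$ of level $j$ is defined to be
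$$J_j^{1/p}\,\eta_{j,i}\,\mathbf 1\{v=v_j\}.$$

The cube $v_j$ is uniformly distributed and independent of $\{\eta_{j,i}\}_i$. So each of these errors has $p$-th absolute moment 1. On the event $\{v_j=v\}$, all preceding errors are determined by the earlier blocks and levels, by $v_j$, and by $\eta_{j,1},\dots,\eta_{j,i-1}$. The centered variable $\eta_{j,i}$ is independent of this collection. Off that event, the error is zero. Hence the errors form a martingale-difference sequence.

*Step 3: a bad window.* Let $z$ be the center of $v_{2N+1}$, and consider the window centered at $t_\varepsilon(z)$.

By Lemma 3 and (16), the cluster of a cube $v$ of level $j$ has positive weight only if $z\in v^+$. This forces $v=v_j$ and $\sigma_j=+$, so $\Sigma_j\ge0$. Thus every level makes a nonnegative contribution to the weighted sum of errors. Also, at most one cluster per level contributes to the denominator, which is therefore at most
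$$n'+\sum_jc^{-1}r_j^bm_j\le n'+2/c.$$

Call level $j$ *good* if $v_{j+1}=v_j^*$ and $|\Sigma_j|\ge m_j^{1/q}/2$. The position of $v_{j+1}$ inside $v_j$ is uniform and independent of $|\Sigma_j|$. By (17), the levels are good independently, each with probability at least $B^{1-k}/6$. So, with probability tending to 1 as $N\to\infty$, at least $NB^{1-k}/12$ levels are good.

By Lemma 3, (16) and (15), a good level contributes to the weighted sum of errors at least
$$c\,r_j^b\,(4r_j)^{-(k-1)/p}\cdot\tfrac12\big(r_j^{-b}/N\big)^{1/q}=c_2N^{-1/q},$$
where $c_2>0$ does not depend on $j$, $N$ or $\varepsilon$. Consequently, there is $c_3>0$ such that, with probability tending to 1,
$$\inf_\varepsilon\zeta_{n_l}(\varepsilon)\ge\frac{c_3N^{1-1/q}-n'U}{n'+2/c}.$$
Since $q>1$, a sufficiently large $N$ gives (14). $\square$

**Remark 4.** Coinciding design points are not essential. For $\beta>0$, the kernel is uniformly continuous, and at each stage the denominators used above are bounded away from zero on the events considered. So the points of a block can be moved slightly apart without affecting the conclusion. For $\beta=0$, a cluster can be replaced by $m$ points $x(z,r')$ with distinct $r'\le r$.
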